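\documentclass[pre,onecolumn,notitlepage,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\kB}{k_\text{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hel}{d_\text{H}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Leveraging Rare Switches:\\
Unbounded Requisite Variety for Detailed-Balanced Ratchets in Two-State Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
How much memory does an information engine need to exploit an environment that stores one bit? We study this question for the ratchets of Boyd, Mandal, and Crutchfield: single finite-state devices that interact with one tape symbol at a time through a fixed, discrete-time, detailed-balanced Markov chain. The input is the symmetric binary Markov process that switches symbols with a small probability $\eps$. On a constant tape the best ratchet produces work $\kB T/e$ per symbol. We prove that switching lowers the optimum over $m$-state ratchets by an amount of exact order $\eps^{\alpha}\kB T$, uniformly in $m$. The exponent is $\alpha=1/2,\,3/5,\,7/11,\,15/23,\ldots$ for $m=2,4,6,8,\ldots$, so every added pair of states improves it. Over all finite ratchets the least loss is $(C_*+o(1))\,\eps^{2/3}\kB T$ as $\eps\to0$, with $C_*=\frac{3}{2e}[\pi^2(e+1)^2/(e-1)]^{1/3}\approx2.37$. To come within any fixed factor greater than one of this loss, $2\log_2\ln(1/\eps)+O(1)$ states are necessary and sufficient. Thus, in this model, an input's number of states places no bound on the number that a nearly optimal ratchet requires. The same two-thirds law gives the best performance of self-correcting engines on a period-$2$ tape with rare phase slips.
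\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Introduction}

Ashby's Law of Requisite Variety is one of the lasting principles of early cybernetics. It says that a regulator needs a repertoire as rich as the disturbances it must counter \cite{Ashby}. Szilard had already shown that a device's record of its surroundings has a value in work \cite{Szilard}. The two ideas meet in information ratchets, small machines that move along a tape and turn its order into work drawn from a single heat bath \cite{MJ,BMC16}. For such a machine, variety is a number of states and success is an amount of energy.

Boyd, Mandal, and Crutchfield used this setting to give Ashby's law a thermodynamic form \cite{BMC}. They proved that, on a memoryless binary input, no finite ratchet outperforms the best memoryless one. That ratchet produces at most $\kB T/e$ per symbol, a value attained on a constant tape. They also showed that a memoryless ratchet cannot profit from correlations. From these results they drew the principle that a ratchet's memory should match its input's. This invites a quantitative question. Given an input with a certain number of states, how many should the ratchet have?

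The answer is known if each interaction may be driven by a quasistatic protocol. A ratchet that carries a copy of the input's predictive, or causal, states then attains the bound set by the Second Law \cite{Garner,Modularity}. Cascades of autonomous ratchets that act on long segments of tape also approach that bound \cite{Merhav26}. Less is known for a single ratchet with a fixed detailed-balanced dynamic. There are general entropic bounds \cite{BMC16,Merhav17} and methods for evaluating them on a given ratchet \cite{Jurgens}. The closest work is Ref.~\cite{SelfCorrection}, which designs a three-state engine for a period-$2$ tape with phase slips and optimizes a trade-off between work and resynchronization within that design. A numerical search over two-state ratchets on the noiseless period-$2$ tape found nothing above $\kB T/e$ \cite{Stopnitzky}. We know of no earlier determination, even an asymptotic one, of how the optimal work on a noisy correlated input depends on the ratchet's size.

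Here we make that determination for the simplest such input, a bit that rarely switches. It has two causal states. We find that ratchets with two states are far from minimizing the loss due to switching, and that the same is true of any other fixed number of states. Matching the input's states is therefore not sufficient for optimality in this model. We also find how much can be gained from unlimited memory, and how much memory it takes to gain it.

Section~\ref{sec:Synopsis} specifies the model and states the results. Section~\ref{sec:Rigid} shows that a ratchet which produces nearly $\kB T/e$ must respond slowly, and derives a lower bound on the loss for each size. Section~\ref{sec:Achieving} constructs ratchets that meet these bounds and treats phase slips. Two appendices establish the sharp constant.

\section{Synopsis: Memory and Readiness}
\label{sec:Synopsis}

We use the model of Ref.~\cite{BMC} and measure energy in units of $\kB T$. A ratchet has a finite state set $\X$ and reads symbols in $\{0,1\}$. In step $N$ its state $X_N$ and the input symbol $Y_N$ make one transition of a Markov chain:
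\begin{align*}
M_{x\otimes y\to x'\otimes y'}=\Pr(X_{N+1}=x',Y'_N=y'\mid X_N=x,Y_N=y)~.
\end{align*}
The output $Y'_N$ is then replaced by the next input. The chain obeys detailed balance: there are finite energies $E$ on the joint states with $e^{-E(\sigma)}M_{\sigma\to\sigma'}=e^{-E(\sigma')}M_{\sigma'\to\sigma}$. As in Ref.~\cite{BMC}, $M$ is not required to arise from a continuous-time relaxation.

The input is the Markov chain with
\begin{align*}
\Pr(Y_{N+1}\neq Y_N\mid Y_N)=\eps~.
\end{align*}
For $0<\eps<1/2$ it has two equally likely causal states, so it stores exactly one bit. The pair $(X_N,Y_N)$ is a finite Markov chain. In a steady state $\pi$ of that chain, the work per symbol equals the mean energy absorbed in an interaction \cite{SelfCorrection,BMC}:
\begin{align}
\langle W\rangle=\sum_{x,y,x',y'}\pi_{x\otimes y}\,M_{x\otimes y\to x'\otimes y'}
\ln\frac{M_{x'\otimes y'\to x\otimes y}}{M_{x\otimes y\to x'\otimes y'}}~.
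\label{eq:Work}
\end{align}
We compare this with the optimum on a constant tape through the \emph{deficit}
\begin{align*}
\delta=1/e-\langle W\rangle~.
\end{align*}
Let $\Delta_m(\eps)$ be the infimum of $\delta$ over ratchets with at most $m$ states and over their steady states. Let $\Delta_\infty(\eps)=\inf_m\Delta_m(\eps)$. The ratchet may depend on $\eps$. Our constructions achieve their bounds in every steady state, so nothing rests on a favorable initial condition.

The first result gives the order of the deficit at every size. For integers $j\geq0$ put
\begin{align}
\beta_j=2-2^{1-j}~,\qquad
\alpha_j=\frac{\beta_j}{1+\beta_j}=\frac23-\frac{2}{3(3\cdot2^j-2)}~.
\label{eq:Exponents}
\end{align}
The sequence $\alpha_0,\alpha_1,\ldots$ is $0,\frac12,\frac35,\frac7{11},\frac{15}{23},\ldots$.

\begin{theorem}[Memory hierarchy]
\label{thm:Hierarchy}
There are absolute constants $c,C,\eps_0>0$ such that, for all $m\geq1$ and $0<\eps\leq\eps_0$,
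\begin{align*}
c\,\eps^{\alpha_j}\leq\Delta_m(\eps)\leq C\,\eps^{\alpha_j}~,\qquad j=\lfloor m/2\rfloor~.
\end{align*}
\end{theorem}

In particular, $\Delta_{m+2}(\eps)/\Delta_m(\eps)\to0$ as $\eps\to0$, for each fixed $m$. The second result says where the improvement ends.

\begin{theorem}[Two-thirds law]
\label{thm:Sharp}
\begin{align*}
\lim_{\eps\to0}\frac{\Delta_\infty(\eps)}{\eps^{2/3}}
=C_*=\frac{3}{2e}\left(\frac{\pi^2(e+1)^2}{e-1}\right)^{1/3}\approx2.37~.
\end{align*}
\end{theorem}

The input's entropy rate is asymptotically $\eps\ln(1/\eps)$ nats. So each switch lowers the Second Law's ceiling on work by about $\ln(1/\eps)$. It lowers the work of the best finite ratchets by the much larger amount $C_*\eps^{-1/3}$.

The third result counts the states needed to approach this limit.

\begin{theorem}[Requisite variety]
\label{thm:Variety}
Fix $\Lambda>1$, and let $m_\Lambda(\eps)$ be the least $m$ with $\Delta_m(\eps)\leq\Lambda\Delta_\infty(\eps)$. As $\eps\to0$,
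\begin{align*}
m_\Lambda(\eps)=2\log_2\ln(1/\eps)+O_\Lambda(1)~.
\end{align*}
\end{theorem}

Near-optimality here refers to the deficit. The work itself tends to $1/e$ already with two states. Throughout, constants implied by $O(\cdot)$ are absolute unless a subscript shows what they depend on.

An informal argument explains the exponents. A ratchet tuned to a run of $0$s loses work on every $1$ it reads. If it takes $\ell$ steps to retune after a switch, this costs order $\eps\ell$ per symbol. Readiness to retune also has a price, paid while the input is constant. Two states can retune only by leaking directly into each other, at a price of order $1/\ell$. This is the kind of trade-off found in Ref.~\cite{SelfCorrection}. With $j$ states for each symbol, a ratchet can take tentative steps toward retuning and withdraw them almost reversibly. The price falls to order $\ell^{-\beta_j}$, and never below order $\ell^{-2}$. Balancing the two costs gives $\eps^{\alpha_j}$. We now turn to the proofs.

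\section{Rigid Ratchets}
\label{sec:Rigid}

Fix a ratchet, a steady state, and $0<\eps<1/2$. Write $\bar y=1-y$ and define
\begin{align*}
\mu_y(x)=\Pr(X_N=x\mid Y_N=y)~,\qquad
K_y(x,x')=\sum_{y'}M_{x\otimes y\to x'\otimes y'}~,\qquad
u_y(x)=\sum_{x'}M_{x\otimes y\to x'\otimes\bar y}~.
\end{align*}
Thus $K_y$ moves the ratchet when it reads $y$, and $u_y$ is the probability that it flips that symbol. We write $\mu(f)$ for $\sum_x\mu(x)f(x)$, and $f\mu$ for the measure with entries $f(x)\mu(x)$.

With $\nu_y=\mu_yK_y$, stationarity reads
\begin{align}
\mu_y=(1-\eps)\nu_y+\eps\nu_{\bar y}~.
\label{eq:Stationary}
\end{align}
Eliminating $\nu_0$ from these two equations gives
\begin{align}
\mu_1=(1-\eps')\,\mu_1K_1+\eps'\mu_0~,\qquad\eps'=\frac{\eps}{1-\eps}~.
\label{eq:Renewal}
\end{align}
By Eq.~(\ref{eq:Stationary}), $\mu_0$ and $\mu_1$ have the same support and no transition leaves it. When proving lower bounds we discard all other states, so that $\mu_0$ and $\mu_1$ are positive.

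\subsection{Anatomy of the deficit}

For nonnegative arrays $a$ and $b$ let
\begin{align*}
D(a\|b)=\sum\left(a\ln\frac ab-a+b\right)~,\qquad
\hel(a,b)^2=\sum\left(\sqrt a-\sqrt b\right)^2~.
\end{align*}
Introduce three arrays on $\X\times\X$:
\begin{align*}
P_y(x,x')=\mu_y(x)M_{x\otimes y\to x'\otimes y}~,\qquad
F_y(x,x')=\mu_y(x)M_{x\otimes y\to x'\otimes\bar y}~,\qquad
G_y(x,x')=\mu_y(x')M_{x'\otimes\bar y\to x\otimes y}~.
\end{align*}
The first two are the flows that preserve and flip the symbol $y$. The third describes how the same ensemble would act on the opposite symbol. The next lemma adapts the relative-entropy decomposition in App.~A of Ref.~\cite{BMC}. We condition on the current symbol and keep the full arrays in place of their coarse grainings.

\begin{lemma}
\label{lem:Decomposition}
We have $2\delta\geq\Phi_0+\Phi_1$, where $\Phi_y$ is the following sum of three nonnegative terms:
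\begin{align}
\Phi_y=D(P_y\|P_y^\tp)+D(F_y\|G_y/e)+\frac1e\,\mu_y(1-u_{\bar y})~.
\label{eq:Phi}
\end{align}
\end{lemma}

\begin{proof}
Since $\pi_{x\otimes y}=\mu_y(x)/2$, inserting $\mu_y(x')/\mu_y(x)$ into the logarithm in Eq.~(\ref{eq:Work}) gives
\begin{align*}
2\langle W\rangle=\sum_y\left[\sum P_y\ln\frac{P_y^\tp}{P_y}+\sum F_y\ln\frac{G_y}{F_y}+\sum_x(\mu_y-\nu_y)\ln\mu_y\right]~.
\end{align*}
The first sum in the bracket is $-D(P_y\|P_y^\tp)$. The array $G_y$ has total mass $\mu_y(u_{\bar y})$, so the second sum is $\mu_y(u_{\bar y})/e-D(F_y\|G_y/e)$. Equation~(\ref{eq:Stationary}) gives $\mu_y-\nu_y=\frac{\eps}{1-2\eps}(\mu_{\bar y}-\mu_y)$. The third sums for $y=0,1$ therefore add up to
\begin{align*}
-\frac{\eps}{1-2\eps}\sum_x(\mu_0-\mu_1)\ln\frac{\mu_0}{\mu_1}\leq0~.
\end{align*}
This proves the claim.
\end{proof}

In particular $\delta\geq0$.

\subsection{Slow response}

A small deficit constrains the ratchet's behavior on both symbols. We use standard properties of the Hellinger metric $\hel$. Its square is at most $D$, is at most the $\ell^1$ distance, and is subadditive when arrays are added. It does not increase on taking marginals. For arrays of mass at most one, $\|a-b\|_1\leq2\hel(a,b)$. Write $a\simeq b$ to mean $\hel(a,b)^2=O(\delta+\eps)$.

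\begin{lemma}
\label{lem:Rigidity}
For $y=0,1$:
\begin{enumerate}
\item[(i)] $\mu_y(1-u_{\bar y})+\mu_y\big((u_y-1/e)^2\big)=O(\delta+\eps)$;
\item[(ii)] both marginals of $P_y$ are $\simeq(1-1/e)\mu_y$;
\item[(iii)] $\mu_yK_{\bar y}\simeq\mu_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $y=0$ and drop that subscript from $\mu,P,F,G$. Lemma~\ref{lem:Decomposition} gives $P\simeq P^\tp$, $F\simeq G/e$, and $\mu(1-u_1)=O(\delta)$.

The row sums of $P$ and $F$ are $(1-u_0)\mu$ and $u_0\mu$. The column sums of $P+F$ are $\nu_0$, and $\nu_0\simeq\mu$ by Eq.~(\ref{eq:Stationary}). The column sums of $G$ are $u_1\mu\simeq\mu$. The row sums of $G$ lie below $\mu K_1$ and fall short of it by total mass $\mu(1-u_1)$, so they are $\simeq\mu K_1$.

Taking column sums in $P+F\simeq P^\tp+G/e$ yields
\begin{align*}
\mu\simeq(1-u_0+1/e)\,\mu~.
\end{align*}
Since $|1-\sqrt{1-t}|\geq|t|/3$ for $|t|\leq1$, this proves (i). It follows that $u_0\mu\simeq\mu/e$ and $(1-u_0)\mu\simeq(1-1/e)\mu$. The latter relation and $P\simeq P^\tp$ give (ii). Taking row sums in $F\simeq G/e$ gives $\mu/e\simeq\mu K_1/e$, which is (iii).
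\end{proof}

Part (iii) is a speed limit, akin to those based on statistical distance \cite{ItoDechant}. When the input switches, the ratchet's distribution moves only $O(\sqrt{\delta+\eps})$ in one step, however many states it has.

For a tolerance $0<\theta\leq1/4$, define the states \emph{tuned to} $y$:
\begin{align*}
\X_y=\{x:\ u_{\bar y}(x)\geq1-\theta,\ |u_y(x)-1/e|\leq\theta\}~.
\end{align*}
The sets $\X_0$ and $\X_1$ are disjoint, because $1/e+\theta<1-\theta$. Part (i) and Markov's inequality give
\begin{align}
\mu_y(\X_{\bar y})\leq\mu_y(\X\setminus\X_y)=O\big((\delta+\eps)/\theta^2\big)~.
\label{eq:Tuned}
\end{align}
Let $\tau\in\{0,1,\ldots,\infty\}$ be the first time that the chain $K_1$ is outside $\X_0$. We write $\E_x$ for expectation when this chain starts at $x$, and $\E$ when it starts from $\mu_0$. Iterating Eq.~(\ref{eq:Renewal}) gives $\mu_1=\eps'\sum_{t\geq0}(1-\eps')^t\mu_0K_1^t$. Hence
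\begin{align}
\mu_1(\X_0)\geq\eps'\sum_{t\geq0}(1-\eps')^t\Pr(\tau>t)=1-\E(1-\eps')^\tau~.
\label{eq:Lag}
\end{align}
By Eqs.~(\ref{eq:Tuned}) and (\ref{eq:Lag}), a good ratchet must leave $\X_0$ soon after a switch. By the speed limit, it must do so in small steps.

\subsection{Counting states}
\label{sec:Counting}

We now prove the lower bound of Theorem~\ref{thm:Hierarchy}. Take $\theta=1/4$. If $|\X|\leq m$, one of the tuned sets has at most $j=\lfloor m/2\rfloor$ elements. By symmetry let it be $\X_0$. Choose an absolute constant $c_1\geq1$ such that $\eta=c_1(\delta+\eps)$ satisfies
\begin{align*}
\mu_0(\X\setminus\X_0)\leq\eta~,\qquad\mu_1(\X_0)\leq\eta~,\qquad\hel(\mu_0K_1,\mu_0)^2\leq\eta~.
\end{align*}
We claim that
\begin{align}
\eta\geq\eps^{\alpha_j}/36~.
\label{eq:EtaBound}
\end{align}
We may assume $\eta\leq1/4$. Put $\ell=4\eta/\eps'$, so that $2\leq\ell\leq1/\eps'$, and define
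\begin{align*}
f(x)=\E_x(1-1/\ell)^\tau~.
\end{align*}
The function $s\mapsto1-(1-s)^\tau$ is concave and vanishes at zero. So Eq.~(\ref{eq:Lag}) gives $1-\mu_0(f)\leq\eta/(\ell\eps')=1/4$, and therefore
\begin{align}
\mu_0(f\geq1/2)\geq1/2~.
\label{eq:Half}
\end{align}
Outside $\X_0$ we have $f=1$. On $\X_0$ we have $f=(1-1/\ell)K_1f$, so there $f<1$ and $K_1f\geq f+f/\ell$.

For $1/2\leq a<1$ put $f_a=\max(f-a,0)$. Then $K_1f_a-f_a$ is at least $1/(2\ell)$ on $\X_0\cap\{f\geq a\}$. It is nonnegative on the rest of $\X_0$, and at least $-1$ elsewhere. Thus
\begin{align*}
\mu_0(K_1f_a-f_a)\geq\frac{\mu_0(f\geq a)-\eta}{2\ell}-\eta~.
\end{align*}
For an upper bound, apply $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$ entrywise to $p=\mu_0K_1$ and $q=\mu_0$. The Cauchy--Schwarz inequality gives
\begin{align*}
\mu_0(K_1f_a-f_a)\leq\eta+2\sqrt{\eta\,\mu_0(f>a)}~.
\end{align*}
Combining the two bounds,
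\begin{align}
\mu_0(f\geq a)\leq(1+4\ell)\eta+4\ell\sqrt{\eta\,\mu_0(f>a)}~.
\label{eq:Levels}
\end{align}

Let $a_1<\cdots<a_k$ be the values that $f$ takes in $[1/2,1)$, and put $a_{k+1}=1$. The first $k$ values are taken only on $\X_0$, so $k\leq j$. Set $Z_i=\max\{1,\mu_0(f\geq a_i)/\eta\}$. Then $Z_{k+1}=1$, and Eq.~(\ref{eq:Levels}) gives $Z_i\leq9\ell\sqrt{Z_{i+1}}$. Iterating and using Eq.~(\ref{eq:Half}),
\begin{align*}
\frac1{2\eta}\leq Z_1\leq(9\ell)^{\beta_k}\leq(9\ell)^{\beta_j}\leq\left(\frac{36\eta}{\eps}\right)^{\beta_j}~.
\end{align*}
This implies Eq.~(\ref{eq:EtaBound}). Hence $\delta\geq\eps^{\alpha_j}/(36c_1)-\eps$. Since $\alpha_j<2/3$, the lower bound of Theorem~\ref{thm:Hierarchy} follows, with $c$ and $\eps_0$ independent of $m$.

\section{Achieving the Bounds}
\label{sec:Achieving}

All of our ratchets for $\eps<1/2$ belong to one family. We describe the family, bound its deficit, and then choose its parameters.

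\subsection{Two-mode ratchets}

The states are $A_1,\ldots,A_k$, meant for runs of $0$s, and $B_1,\ldots,B_k$, meant for runs of $1$s. We call the index the \emph{level}. The parameters are weights $g_i>0$, probabilities $0<\gamma_i<1$, and numbers $R_{ii'}\geq0$ with $g_iR_{ii'}=g_{i'}R_{i'i}$. Put
\begin{align*}
b_1=0~,\qquad b_i=\gamma_{i-1}g_{i-1}/g_i\quad(i\geq2)~.
\end{align*}
The transitions are:
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
transition & probability & reverse probability\\
\hline
$A_i\otimes1\to A_i\otimes0$ & $1-\gamma_i$ & $(1-\gamma_i)/e$\\
$A_i\otimes1\to A_{i+1}\otimes0$, \ $i<k$ & $\gamma_i$ & $b_{i+1}/e$\\
$A_i\otimes0\to A_{i'}\otimes0$ & $R_{ii'}$ & $R_{i'i}$\\
$A_k\otimes1\to B_k\otimes0$ & $\gamma_k$ & $\gamma_k$\\
\hline
\end{tabular}
\end{center}
The first three rows are repeated with $A\leftrightarrow B$ and $0\leftrightarrow1$. Any remaining probability at $A_i\otimes0$ or $B_i\otimes1$ becomes a self-transition. This defines a Markov chain provided that
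\begin{align}
\frac{1-\gamma_i+b_i}{e}+\sum_{i'}R_{ii'}\leq1\qquad\text{for all }i~.
\label{eq:Valid}
\end{align}
Call $A_i\otimes0$ and $B_i\otimes1$ \emph{matched}, and call $A_i\otimes1$ and $B_i\otimes0$ \emph{mismatched}. Detailed balance holds with energy $-\ln g_i$ for the matched states and $1-\ln g_i$ for the mismatched ones.

An unexpected symbol pushes the ratchet up the levels and eventually into the other mode. Rare randomized exits are a classical device in finite-memory inference \cite{HellmanCover}. The task here is to arrange them so that they waste little work.

Let $p_i$ and $\kappa_i$ be the steady-state probabilities of being matched and mismatched at level $i$, before an interaction. For a function $V$ of the level define
\begin{align*}
(\mathcal LV)_i=b_i(V_{i-1}-V_i)+e\sum_{i'}R_{ii'}(V_{i'}-V_i)~,
\end{align*}
omitting terms multiplied by $b_1=0$. The mean of $V$ is unchanged by an interaction, so
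\begin{align}
\frac1e\sum_ip_i(\mathcal LV)_i+\sum_{i<k}\kappa_i\gamma_i(V_{i+1}-V_i)=0~.
\label{eq:LevelBalance}
\end{align}
Finally, let $\Theta_i=\sum_{i'\geq i}1/\gamma_{i'}$. This is the mean time to change mode from level $i$ under a run of unexpected symbols. In the next lemma, $V$ plays the role of a relative value function in Markov decision theory \cite{Puterman}.

\begin{lemma}
\label{lem:Performance}
Suppose that $V$ and $w,\zeta\geq0$ satisfy $b_i-\gamma_i+(\mathcal LV)_i\geq-w$ for all $i$, and $V_{i+1}-V_i\geq-\zeta$ for all $i<k$. Then in every steady state
\begin{align*}
\delta\leq\frac we+\left(1+\frac1e+\zeta\right)\frac{\eps}{1-2\eps}\sum_ip_i\Theta_i~.
\end{align*}
\end{lemma}

\begin{proof}
Let $\kappa=\sum_i\kappa_i$. The part $-\ln g_i$ of the energy has the same mean before and after an interaction. So the work is the probability of being mismatched after an interaction, minus $\kappa$. Therefore
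\begin{align*}
\langle W\rangle\geq\frac1e\sum_ip_i(1-\gamma_i+b_i)-\kappa
\geq\frac{1-\kappa-w}{e}-\frac1e\sum_ip_i(\mathcal LV)_i-\kappa~.
\end{align*}
By Eq.~(\ref{eq:LevelBalance}), $\delta\leq w/e+(1+1/e+\zeta)\kappa$.

Let $A=\{A_1,\ldots,A_k\}$, and let $\Theta$ be the function equal to $\Theta_i$ at $A_i$ and to zero at every $B_i$. Then $K_1\Theta=\Theta-\one_A$. Averaging $\Theta$ in Eq.~(\ref{eq:Renewal}) gives $(1-\eps')\mu_1(A)\leq\eps'\mu_0(\Theta)$. Together with its mirror image, this yields $\kappa\leq\frac{\eps}{1-2\eps}\sum_ip_i\Theta_i$.
\end{proof}

\subsection{Ladders}
\label{sec:Ladders}

The square-root recursion of Sec.~\ref{sec:Counting} suggests a design built on repeated squaring. Fix integers $n,j\geq1$ and a number $\gamma>0$ with $2^{j+3}\gamma\leq1$. Put $k=n+j-1$ and
\begin{align}
z=(2^{j+3}\gamma)^{-2^{1-j}}\geq1~.
\label{eq:z}
\end{align}
We say that levels $n,\ldots,k$ form a \emph{ladder} if $\gamma_{n+h}=2^h\gamma$ for $0\leq h<j$ and, for $1\leq h<j$,
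\begin{align*}
b_{n+h}=2^{h+2}\gamma\,z^{2^{h-1}}~,\qquad
R_{n+h,\,n+h-1}=\frac1e~,\qquad
R_{n+h-1,\,n+h}=\frac{\gamma_{n+h-1}}{e\,b_{n+h}}~.
\end{align*}
All other entries of $R$ involving a level above $n$ vanish. The prescribed $b_i$ determine the weights above level $n$ from $g_n$, and $R$ has the required symmetry with respect to these weights. Direct substitution gives
\begin{align}
b_i^2=2\gamma_ib_{i+1}\quad(n<i<k)~,\qquad b_k^2=\gamma_k\leq\frac1{16}\quad(\text{if }j\geq2)~.
\label{eq:Squaring}
\end{align}
Each upward entry of $R$ is at most $1/(8ez)$, and $b_i\leq1/4$ for $i>n$. At those levels the left side of Eq.~(\ref{eq:Valid}) is at most $(2+\frac14+\frac18)/e<1$.

Given $V_n$, extend $V$ up the ladder by
\begin{align}
V_i-V_{i-1}=b_i\,\frac{1-b_i}{1+b_i}\geq0\qquad(n<i\leq k)~.
\label{eq:LadderV}
\end{align}
For $n<i<k$, Eq.~(\ref{eq:Squaring}) gives
\begin{align}
b_i-\gamma_i+(\mathcal LV)_i=b_i^2-\gamma_i+\gamma_i\frac{1-b_{i+1}}{1+b_{i+1}}\geq b_i^2-2\gamma_ib_{i+1}=0~.
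\label{eq:Rung}
\end{align}
For $i=k>n$ the same quantity is $b_k^2-\gamma_k=0$. The ladder's entire cost is thus charged to its foot:
\begin{align}
-\gamma_n+e\sum_{i'>n}R_{ni'}(V_{i'}-V_n)\geq-16\gamma^2z~.
\label{eq:Foot}
\end{align}
Indeed, for $j\geq2$ the left side is at least $-2\gamma b_{n+1}=-16\gamma^2z$. For $j=1$ it equals $-\gamma=-16\gamma^2z$. Note also that $\Theta_i\leq2/\gamma$ for $i\geq n$.

We can now finish the proof of Theorem~\ref{thm:Hierarchy}. For $j=0$, the ratchet that does nothing has $\delta=1/e$. For $j\geq1$ use a ladder alone, with $n=1$ and $R_{11}=0$. It has $2j$ states, and Eq.~(\ref{eq:Valid}) also holds at level $1$. Suppose first that $2^{j+3}\leq\eps^{-1/3}$, and take $\gamma=\eps^{1/(1+\beta_j)}\leq\eps^{1/3}$. Lemma~\ref{lem:Performance} applies with $\zeta=0$ and $w=16\gamma^2z\leq16\gamma^{\beta_j}$. It gives
\begin{align*}
\delta\leq\frac{16}{e}\gamma^{\beta_j}+\frac{2(1+1/e)}{1-2\eps}\,\frac{\eps}{\gamma}\leq9\,\eps^{\alpha_j}~.
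\end{align*}
For larger $j$, use instead the largest $j_0$ with $2^{j_0+3}\leq\eps^{-1/3}$. We have $j_0\geq1$ when $\eps\leq2^{-12}$. By Eq.~(\ref{eq:Exponents}), $2/3-\alpha_{j_0}=O(\eps^{1/3})$. Hence $\eps^{\alpha_{j_0}}=O(\eps^{2/3})=O(\eps^{\alpha_j})$, which completes the proof.

\subsection{Unrestricted memory}

The sharp constant requires a finer argument on each side. Introduce the time scale
\begin{align}
L=\left(\frac{8\pi^2}{(e^2-1)\,\eps}\right)^{1/3}~.
\label{eq:L}
\end{align}
It satisfies
\begin{align}
\left(1+\frac1e\right)\eps L=\frac{8\pi^2}{e(e-1)L^2}~,\qquad
C_*\eps^{2/3}=\frac{6\pi^2}{e(e-1)L^2}~.
\label{eq:Scales}
\end{align}
Appendices~\ref{app:Lower} and \ref{app:Upper} prove the following statements.

\begin{proposition}
\label{prop:Lower}
For every $C'<C_*$ and all sufficiently small $\eps$, every finite ratchet has $\delta\geq C'\eps^{2/3}$ in every steady state.
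\end{proposition}

\begin{proposition}
\label{prop:Upper}
For every $C'>C_*$ there is an integer $n$ such that, for all sufficiently small $\eps$, some ratchet with at most $2\log_2\ln(1/\eps)+2n$ states has $\delta\leq C'\eps^{2/3}$ in every steady state.
\end{proposition}

Together they prove Theorem~\ref{thm:Sharp}. Choosing $C_*<C'<\Lambda C_*$ in Proposition~\ref{prop:Upper} then gives the upper bound in Theorem~\ref{thm:Variety}. For its lower bound, suppose $\Delta_m(\eps)\leq\Lambda\Delta_\infty(\eps)$ and put $j=\lfloor m/2\rfloor$. For small $\eps$, Theorems~\ref{thm:Hierarchy} and \ref{thm:Sharp} give $c\,\eps^{\alpha_j}\leq3\Lambda\eps^{2/3}$. Since $2/3-\alpha_j\geq\frac29\,2^{-j}$,
\begin{align*}
\tfrac29\,2^{-j}\ln(1/\eps)\leq\ln(3\Lambda/c)~.
\end{align*}
So $m\geq2j\geq2\log_2\ln(1/\eps)-O_\Lambda(1)$, and Theorem~\ref{thm:Variety} is proved.

\subsection{Phase slips}

A switch probability of $1-\eps$ describes an alternating tape whose phase slips with probability $\eps$. This is the kind of environment for which the self-correcting engine of Ref.~\cite{SelfCorrection} was built.

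\begin{corollary}
For $0<\eps<1$ and $m\geq1$, we have $\Delta_{2m}(1-\eps)\leq\Delta_m(\eps)$. Consequently, as $\eps\to0$,
\begin{align*}
\Delta_\infty(1-\eps)=\Delta_\infty(\eps)=(C_*+o(1))\,\eps^{2/3}~,
\end{align*}
and $\Delta_m(1-\eps)/\Delta_\infty(1-\eps)\to\infty$ for every fixed $m$.
\end{corollary}

\begin{proof}
Given $M$, add a bit $t$ that alternates at every step. With $\oplus$ denoting addition modulo two, set
\begin{align*}
M'_{(x,t)\otimes y\to(x',\bar t)\otimes y'}=M_{x\otimes(y\oplus t)\to x'\otimes(y'\oplus\bar t)}~.
\end{align*}
This chain obeys detailed balance with energies $E(x\otimes(y\oplus t))$. If $Y_N$ switches with probability $1-\eps$, then $Y_N\oplus t_N$ switches with probability $\eps$. So $\frac12\pi_{x\otimes(y\oplus t)}$ is a steady state for $M'$, with the same work as $\pi$ has for $M$. This proves the inequality. Applying it also with $\eps$ and $1-\eps$ exchanged, and using Theorems~\ref{thm:Hierarchy} and \ref{thm:Sharp}, gives the remaining claims.
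\end{proof}

\section*{Conclusion}

Two states suffice to predict a rarely switching bit, and under quasistatic driving they suffice to extract its free energy \cite{Modularity}. A ratchet with a fixed detailed-balanced dynamic has a second use for memory. It must be able to change its prediction while keeping almost all of its ability to produce work, and intermediate states make this cheaper. We found the order of the deficit for every number of states, the sharp limit $C_*\eps^{2/3}\kB T$ on all finite ratchets, and the number of states needed to approach that limit. The last grows without bound, though slowly, as switches become rare. In this model requisite variety depends on the environment's time scale as well as on its number of states.

Several questions remain. Our results are asymptotic in $\eps$, and we do not know whether a finite ratchet attains $\Delta_\infty(\eps)$ at a fixed small $\eps$. Our lower bounds cover ratchets whose interactions are continuous-time, detailed-balanced relaxations, since these form a subclass of the model. That subclass is known to be restrictive \cite{Stopnitzky}, and we make no claim that the bounds are achievable within it. It would be interesting to learn whether it has a memory hierarchy of its own.

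\appendix

\section{The Least Deficit of Any Finite Ratchet}
\label{app:Lower}

We prove Proposition~\ref{prop:Lower} by inserting test functions of the exit time $\tau$ into Lemma~\ref{lem:Decomposition}.

\subsection{A pair of test functions}

Define
\begin{align*}
v(s)=2\pi(1-s)\cot\pi s\quad(0<s<1)~,\qquad v(s)=-2\quad(1\leq s\leq\infty)~,
\end{align*}
and
\begin{align}
q(s)=8\pi^2\min(s,1)-6\pi^2-2v'(s)~.
\label{eq:q}
\end{align}
On $(0,1)$, differentiation gives
\begin{align}
v'(s)=-\frac{4\pi^2}{\sin^2\pi s}\int_s^1\sin^2\pi t\,dt<0~.
\label{eq:vprime}
\end{align}
The expression $2\pi(1-s)\cot\pi s$ is analytic at $s=1$, with value $-2$ and derivative zero. Thus, for each $\theta>0$, the functions $v$, $v'$, and $q$ are bounded and Lipschitz on $[\theta,\infty)$. We claim that
\begin{align}
\big(v(s)-v(s')\big)^2\leq q(s)+q(s')\qquad(s,s'>0)~.
\label{eq:Dual}
\end{align}
In the language of optimal transport, $q$ is a Kantorovich potential for the pairing $s\leftrightarrow1-s$ \cite{Villani}.

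To prove the claim, note that Eq.~(\ref{eq:vprime}) gives $v''+2\pi v'\cot\pi s=4\pi^2$ on $(0,1)$. Hence
\begin{align*}
q'(s)=4\pi v'(s)\cot\pi s=2v'(s)\,[v(s)-v(1-s)]~.
\end{align*}
For fixed $s'\in(0,1)$, the derivative of $q(s)-(v(s)-v(s'))^2$ is therefore $2v'(s)[v(s')-v(1-s)]$. This is negative for $s<1-s'$ and positive for $s>1-s'$. So it suffices to check Eq.~(\ref{eq:Dual}) when $s+s'=1$. By Eq.~(\ref{eq:vprime}), $v'(s)+v'(1-s)=-2\pi^2/\sin^2\pi s$, and both sides of Eq.~(\ref{eq:Dual}) then equal $4\pi^2\cot^2\pi s$. Continuity, and constancy beyond $1$, extend the inequality to all $s,s'>0$.

\subsection{Separating the two costs}

Fix $0<\theta\leq1/10$ and use the tuned sets with this tolerance. Since $C_*<3$, we may assume $\delta\leq3\eps^{2/3}$. Then $\eps=O(L^{-3})$ and $\delta+\eps=O(L^{-2})$. By Eq.~(\ref{eq:Tuned}),
\begin{align}
\mu_0(\X_1)\leq\mu_0(\X\setminus\X_0)=O_\theta(L^{-2})~.
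\label{eq:SmallMass}
\end{align}
All error terms below are uniform over ratchets. We bound $\Phi_0$, dropping the subscript from $\mu_0,P_0,F_0,G_0$. Put
\begin{align*}
S=\theta+\frac\tau L~,\qquad
\phi(x)=\frac{2}{(e-1)L}\,\E_xv(S)~,\qquad
\nabla\phi(x,x')=\phi(x')-\phi(x)~,\qquad
\chi(x,x')=2\cdot\one_{\X_1}(x')~.
\end{align*}
Note that $\phi=O_\theta(1/L)$.

For every real $t$,
\begin{align*}
a\ln\frac ab-a+b\geq at-b(e^t-1)~.
\end{align*}
Apply this entrywise in Eq.~(\ref{eq:Phi}), with $t=\chi+\frac12\nabla\phi$ in the first divergence and $t=\chi+\nabla\phi$ in the second. Expand each exponential by
\begin{align*}
e^{\chi+s}-1=(e^\chi-1)+(e^s-1)+(e^\chi-1)(e^s-1)~.
\end{align*}
The product term is $O_\theta(1/L)$ and is supported on columns in $\X_1$. On those columns $P^\tp$ and $G$ each have mass at most $\mu(\X_1)$. By Eq.~(\ref{eq:SmallMass}), we obtain
\begin{align}
\Phi_0\geq I+J-O_\theta(L^{-3})~,
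\label{eq:Split}
\end{align}
where
\begin{align*}
I&=\sum(P+F)\chi-\sum(P^\tp+G/e)(e^\chi-1)+\frac1e\,\mu(1-u_1)~,\\
J&=\sum\left(\tfrac12P+F\right)\nabla\phi-\sum P^\tp\big(e^{\nabla\phi/2}-1\big)-\frac1e\sum G\big(e^{\nabla\phi}-1\big)~.
\end{align*}

The term $I$ measures the cost of being tuned to the wrong symbol. Use the column sums found in the proof of Lemma~\ref{lem:Rigidity}, and keep only the part of the last term that lies on $\X_1$. This gives
\begin{align*}
I\geq2\nu_0(\X_1)+\sum_{x\in\X_1}\mu(x)\left[\frac1e-e\,u_1(x)-(e^2-1)\big(1-u_0(x)\big)\right]~.
\end{align*}
On $\X_1$ we have $u_1\leq1/e+\theta$ and $1-u_0\leq\theta$. Also $\nu_0(\X_1)\geq\mu(\X_1)-\eps$. Thus
\begin{align}
I\geq\left(1+\frac1e-10\theta\right)\mu_0(\X_1)-2\eps~.
\label{eq:I}
\end{align}

\subsection{The cost of readiness}

We expand $J$ to second order. Since $\nabla\phi$ is antisymmetric,
\begin{align*}
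\sum P^\tp\big(e^{\nabla\phi/2}-1\big)=\sum P\left[-\tfrac12\nabla\phi+\tfrac18(\nabla\phi)^2\right]+O_\theta(L^{-3})~.
\end{align*}
Let $Q(x,x')=\mu(x)K_1(x,x')$. The array $G^\tp$ differs from $Q$ by mass $\mu(1-u_1)=O(L^{-2})$. Hence
\begin{align*}
\sum G\big(e^{\nabla\phi}-1\big)=\sum Q\left[-\nabla\phi+\tfrac12(\nabla\phi)^2\right]+O_\theta(L^{-3})~.
\end{align*}
Moreover, $\sum(P+F)\nabla\phi=\nu_0(\phi)-\mu(\phi)=O_\theta(\eps/L)$. It follows that
\begin{align}
J=\frac1e\,\mu(K_1\phi-\phi)-\frac18\sum P(\nabla\phi)^2-\frac1{2e}\sum Q(\nabla\phi)^2+O_\theta(L^{-3})~.
\label{eq:J}
\end{align}
We treat the three terms in turn.

For $x\in\X_0$, the Markov property gives $K_1\phi(x)=\frac{2}{(e-1)L}\E_xv(S-1/L)$, and $S-1/L\geq\theta$. So on $\X_0$,
\begin{align*}
K_1\phi(x)-\phi(x)=-\frac{2\,\E_xv'(S)}{(e-1)L^2}+O_\theta(L^{-3})~.
\end{align*}
Off $\X_0$ the same formula holds with error $O_\theta(1/L)$. By Eq.~(\ref{eq:SmallMass}),
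\begin{align}
\mu(K_1\phi-\phi)=-\frac{2\,\E v'(S)}{(e-1)L^2}+O_\theta(L^{-3})~,\qquad
\mu\big(|K_1\phi-\phi|\big)=O_\theta(L^{-2})~.
\label{eq:Drift}
\end{align}

For the second term, Jensen's inequality and Eq.~(\ref{eq:Dual}) give
\begin{align*}
\nabla\phi(x,x')^2\leq\frac{4}{(e-1)^2L^2}\big[\E_xq(S)+\E_{x'}q(S)\big]~.
\end{align*}
By Lemma~\ref{lem:Rigidity}(ii), both marginals of $P$ are within $O(1/L)$ of $(1-1/e)\mu$ in $\ell^1$. Therefore
\begin{align}
\frac18\sum P(\nabla\phi)^2\leq\frac{\E q(S)}{e(e-1)L^2}+O_\theta(L^{-3})~.
\label{eq:Mixing}
\end{align}

The third term is negligible. Indeed, Lemma~\ref{lem:Rigidity}(iii) and Eq.~(\ref{eq:Drift}) give
\begin{align}
\sum Q(\nabla\phi)^2=(\mu K_1-\mu)(\phi^2)-2\mu\big(\phi\,(K_1\phi-\phi)\big)=O_\theta(L^{-3})~.
\label{eq:Negligible}
\end{align}

Combining Eqs.~(\ref{eq:Split})--(\ref{eq:Negligible}) with the definition (\ref{eq:q}) of $q$, we find
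\begin{align}
\Phi_0\geq\left(1+\frac1e-10\theta\right)\mu_0(\X_1)+\frac{6\pi^2-8\pi^2\,\E\min(S,1)}{e(e-1)L^2}-O_\theta(L^{-3})~.
\label{eq:PhiFinal}
\end{align}
The mirror image of this inequality holds for $\Phi_1$. It contains $\mu_1(\X_0)$, which Eq.~(\ref{eq:Lag}) bounds in terms of the same variable $S$:
\begin{align*}
\mu_1(\X_0)\geq\E\left[1-e^{-\eps\min(\tau,L)}\right]\geq\eps L\,\big[\E\min(S,1)-\theta\big]-O(L^{-4})~.
\end{align*}
By Eq.~(\ref{eq:Scales}),
\begin{align*}
\left(1+\frac1e-10\theta\right)\mu_1(\X_0)\geq\frac{8\pi^2\,\E\min(S,1)-O(\theta)}{e(e-1)L^2}-O(L^{-4})~.
\end{align*}
This cancels the exit-time term in Eq.~(\ref{eq:PhiFinal}). The mirror terms cancel in the same way. Adding the bounds on $\Phi_0$ and $\Phi_1$ and using Lemma~\ref{lem:Decomposition},
\begin{align*}
\delta\geq\frac{6\pi^2-O(\theta)}{e(e-1)L^2}-O_\theta(L^{-3})
=\big[C_*-O(\theta)-O_\theta(\eps^{1/3})\big]\,\eps^{2/3}~.
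\end{align*}
Choosing $\theta$ small and then $\eps$ small proves Proposition~\ref{prop:Lower}.

\section{Asymptotically Optimal Ratchets}
\label{app:Upper}

To prove Proposition~\ref{prop:Upper}, we place a ladder on top of a block of $n$ levels. The block has squared-sine weights, the profile known to minimize Fisher information on an interval \cite{Bickel}. It mixes mainly by reflection, in the manner of antithetic sampling \cite{Hammersley}.

\subsection{Parameters}

Fix a large integer $n$, and take $\eps$ small depending on $n$. With $L$ from Eq.~(\ref{eq:L}), put
\begin{align*}
\gamma=n/L~,\qquad\xi=n^{-1/4}~,\qquad r=1-1/e-2\xi>0~.
\end{align*}
Write $z_j$ for the expression in Eq.~(\ref{eq:z}). Let $j$ be the largest integer with $z_j\geq n^{1/4}$. It exists because $z_1=1/(16\gamma)$ is large and $z_j<1$ for all large $j$. Since $z_{j+1}\geq\sqrt{z_j/2}$, the value $z=z_j$ satisfies
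\begin{align*}
n^{1/4}\leq z\leq2n^{1/2}~.
\end{align*}
In particular $2^{j+3}\gamma\leq1$. Also $1\leq\ln z\leq2^{1-j}\ln(1/\gamma)$ and $\ln(1/\gamma)\leq\frac12\ln(1/\eps)$, so $j\leq\log_2\ln(1/\eps)$. Let levels $n,\ldots,n+j-1$ form the ladder with these parameters. The ratchet then has at most $2\log_2\ln(1/\eps)+2n$ states.

Put $s_i=\sin^2(\pi i/n)$ for $0\leq i\leq n$. On the block $1\leq i,i'\leq n$ set
\begin{align*}
g_i=\sin^2\frac{\pi(i-1/2)}{n}~,\qquad
\hat g_i=\frac{2g_i}{n}~,\qquad
\gamma_i=\frac{\gamma s_i}{g_i}\quad(i<n)~,\qquad
R_{ii'}=r\,\one_{\{i'=n+1-i\}}+\xi\hat g_{i'}~.
\end{align*}
The ladder fixes $\gamma_n=\gamma$. Then $\hat g$ is a probability vector, $b_i=\gamma s_{i-1}/g_i$ for $i\leq n$, and $R$ has the required symmetry. For $i\leq n$, the left side of Eq.~(\ref{eq:Valid}) is at most
\begin{align*}
\frac1e+r+\xi+\frac1{8ez}+O_n(\gamma)\leq1-\xi+\frac{\xi}{8e}+O_n(\gamma)<1~.
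\end{align*}
So the ratchet is well defined for small $\eps$.

\subsection{Work during a run}

For functions on the block write $(\mathcal RV)_i=e\sum_{i'\leq n}R_{ii'}(V_{i'}-V_i)$. On functions that are odd under $i\mapsto n+1-i$, this operator is multiplication by $-\lambda$, where
\begin{align*}
\lambda=e(2r+\xi)=2(e-1)-3e\xi~.
\end{align*}
On even functions of $\hat g$-mean zero it is multiplication by $-e\xi$. So $\mathcal R$ is invertible on functions of $\hat g$-mean zero. Define the odd function
\begin{align*}
\omega_i=\gamma\,\frac{s_{i-1}-s_i}{g_i}=-2\gamma\sin\frac\pi n\,\cot\frac{\pi(i-1/2)}{n}~.
\end{align*}
It satisfies $\hat g(\omega^2)=4\gamma^2\sin^2(\pi/n)$. Also $\omega_i=b_i-\gamma_i$ for $i<n$, and $\omega_n=b_n$.

Extend any $V$ from the block up the ladder by Eq.~(\ref{eq:LadderV}). By Sec.~\ref{sec:Ladders}, $b_i-\gamma_i+(\mathcal LV)_i\geq0$ for $i>n$. For $i\leq n$, Eq.~(\ref{eq:Foot}) gives
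\begin{align}
b_i-\gamma_i+(\mathcal LV)_i\geq\omega_i+(\mathcal RV)_i+b_i(V_{i-1}-V_i)-16\gamma^2z\,\one_{\{i=n\}}~.
\label{eq:Block}
\end{align}
Put
\begin{align*}
\rho_i=\frac{b_i(\omega_{i-1}-\omega_i)}{\lambda}-16\gamma^2z\,\one_{\{i=n\}}~.
\end{align*}
Let $U$ be the mean-zero solution of $\mathcal RU=\hat g(\rho)-\rho$. Both $\rho$ and $U$ are $O_n(\gamma^2)$. With $V=\omega/\lambda+U$, the right side of Eq.~(\ref{eq:Block}) equals
\begin{align*}
\hat g(\rho)+b_i(U_{i-1}-U_i)=\hat g(\rho)+O_n(\gamma^3)~.
\end{align*}
Since $s_0=s_n=0$, summation by parts gives
\begin{align*}
\sum_{i\leq n}g_ib_i(\omega_{i-1}-\omega_i)=\gamma\sum_{i\leq n}(s_i-s_{i-1})\,\omega_i=-\sum_{i\leq n}g_i\omega_i^2~.
\end{align*}
Therefore
\begin{align*}
-\hat g(\rho)=\frac{4\gamma^2\sin^2(\pi/n)}{\lambda}+16\gamma^2z\,\hat g_n~,
\end{align*}
and $z\hat g_n=O(n^{-5/2})$. Recalling $\gamma=n/L$, we see that Lemma~\ref{lem:Performance} applies with
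\begin{align}
w=\frac1{L^2}\left[\frac{2\pi^2}{e-1}+O(n^{-1/4})+O_n(\gamma)\right]~,\qquad\zeta=O_n(\gamma)~.
\label{eq:w}
\end{align}

\subsection{Time to change mode}

The function $\sin t/t$ decreases on $(0,\pi)$, so $g_i/s_i\leq\big(1+\frac1{2(n-i)}\big)^2$ for $1\leq i<n$. Hence $\gamma\Theta_i\leq n-i+O(\ln n)$ for $i\leq n$. For $i>n$ we have $\gamma\Theta_i\leq2$.

Now apply Eq.~(\ref{eq:LevelBalance}) to $\psi_i=(n+1)/2-\min(i,n)$. This function is odd on the block and constant on the ladder. So $(\mathcal L\psi)_i=-\lambda\psi_i+O_n(\gamma)$ for $i\leq n$, and $(\mathcal L\psi)_i=0$ for $i>n$. The second sum in Eq.~(\ref{eq:LevelBalance}) is $O_n(\gamma)$. It follows that $\sum_{i\leq n}p_i\psi_i=O_n(\gamma)$. Since $n-i\leq n/2+\psi_i$ on the block,
\begin{align}
\sum_ip_i\Theta_i\leq\frac L2\left[1+O\left(\frac{\ln n}{n}\right)+O_n(\gamma)\right]~.
\label{eq:MeanExit}
\end{align}

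Insert Eqs.~(\ref{eq:w}) and (\ref{eq:MeanExit}) into Lemma~\ref{lem:Performance} and use Eq.~(\ref{eq:Scales}). In every steady state,
\begin{align*}
\delta\leq\frac{2\pi^2+4\pi^2+O(n^{-1/4})+O_n(\gamma)}{e(e-1)L^2}
=\big[C_*+O(n^{-1/4})+O_n(\eps^{1/3})\big]\,\eps^{2/3}~.
\end{align*}
Choosing $n$ large and then $\eps$ small proves Proposition~\ref{prop:Upper}.

\end{document}
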